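# The Number of Lower-Level Solutions Needed in KKT Conditions for Bilevel Programming Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The KKT condition that Ye (2006) derived for bilevel programs under Abadie-type constraint qualifications involves all lower-level solutions and a closure operation. We determine how many of these solutions, besides the reference one, are needed in the worst case. Let $n$ be the number of upper-level variables, and let $\tau(k)$ be the largest integer $r$ with $r(r+1)/2\le k$. When the condition holds without the closure, the sharp bound is $n+1$. For a convex lower level, the bound depends on the codimension $c$ of the smallest face of the lower-level solution set containing the reference solution. It is exactly $\tau(n+1)\approx\sqrt{2n}$ for $c=0$, exactly $c+\tau(n-c)$ for $c=1,2$ and $n\ge c+3$, and exactly $n$ for $c\ge3$. In the convex case the closure can be dropped for $c\le1$ but not in general for $c\ge2$, whereas under calmness one solution suffices. The lower-level optimality gap is linear in the examples attaining the bounds under Abadie-type qualifications. Consequently, Ye's KKT theorem for a concave gap is false under three of its nine constraint qualifications. We confirm it under the other six when the gap is finite near the solution.

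*Key words:* bilevel programming problems; constraint qualifications; KKT conditions; Carathéodory number; spaces of matrices

*MSC subject classification:* Primary: 90C46, 90C26; secondary: 90C31, 52A35

## 1. Introduction.

We study the bilevel programming problem

$$
(\mathrm{BLPP})\qquad \min_{x,y}\ F(x,y)\quad\text{s.t.}\quad y\in S(x),\quad G_k(x,y)\le0,\ \ k=1,\dots,q,
$$

in which $x\in R^n$, $y\in R^m$, and $S(x)$ is the solution set of

$$
(\mathrm P_x)\qquad \min_y\ f(x,y)\quad\text{s.t.}\quad g_i(x,y)\le0,\ \ i=1,\dots,p.
$$

All functions are continuously differentiable. We write $Y(x)$ and $V(x)$ for the feasible set and the optimal value of $(\mathrm P_x)$, and call $f(x,y)-V(x)$ the *gap*.

A KKT condition at $(\bar x,\bar y)$ obtained through the value function generally contains gradients at lower-level solutions other than $\bar y$. Each such solution adds unknowns and a global optimality requirement to the system, so their number matters. Under partial calmness and lower-level regularity, the estimate of Gauvin and Dubeau [6] and Carathéodory's theorem lead to $n+1$ solutions; see Ye and Zhu [12] and Dempe et al. [5]. The point $\bar y$ alone suffices under further hypotheses such as joint convexity or inner semicontinuity of $S$; see [5] and Ye [10]. For maximal value functions, Guo et al. [7] give subdifferential estimates that avoid the convex hull over solutions.

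Ye [11] dispensed with lower-level regularity by replacing the gap with a Lipschitz function $\psi$ and using Fritz John multipliers. That paper states three KKT conditions:

- under calmness, a condition with $n+m+1$ lower-level solutions [11, Proposition 2.3];
- under the extended Abadie constraint qualification (CQ), a condition with all solutions and a closure operation [11, Theorem 3.1];
- for a concave gap and under any one of nine CQs, a condition with $\bar y$ alone and no closure [11, Theorem 4.1].

Our aim is to find the limits of these three results. We say that the lower level is *convex* if $f(x,\cdot)$ and all $g_i(x,\cdot)$ are convex for every $x$ in a neighborhood of $\bar x$. In that case, let $c$ be the codimension in $S(\bar x)$ of the smallest face of $S(\bar x)$ containing $\bar y$. Put

$$
\tau(k):=\Big\lfloor \tfrac{\sqrt{8k+1}-1}{2}\Big\rfloor .
$$

For local solutions satisfying the extended Abadie CQ, we obtain the following table. The last column is the worst-case number of solutions other than $\bar y$, among problems for which the condition holds without the closure.

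| Lower level | Can the closure be needed? | Exact worst case |
|---|---|---|
| convex, $c=0$ | no | $\tau(n+1)$ |
| convex, $c=1$ | no | $1+\tau(n-1)$, for $n\ge4$ |
| convex, $c=2$ | yes, already for $n=3$ | $2+\tau(n-2)$, for $n\ge5$ |
| convex, $c\ge3$ | yes, already for $n=3$ | $n$ |
| arbitrary | yes, already for $n=3$ | $n+1$ |

The upper bounds require no lower-level CQ. The value $n$ is attained with no upper-level constraints and with a lower level that is a linear program in five variables satisfying Slater's condition. By contrast, under calmness a convex lower level never needs more than one additional solution. Thus the first two conditions of [11] differ by more than a closure.

The examples behind the table all have a linear gap. They show that [11, Theorem 4.1] fails under the nonsmooth Abadie, Kuhn-Tucker and Zangwill CQs. Section 5 identifies what remains true.

The upper bounds $n+1$ and $n$ are routine consequences of Carathéodory's theorem. We know of no earlier version of the square-root bounds or of the matching examples. The square-root bounds resemble the rank bounds of Barvinok [1] and Pataki [8] in semidefinite programming. Their proof, however, rests on a theorem of Quinlan [9] and de Seguins Pazzis [4] on spaces of matrices without nonzero eigenvalues, and on a variant of it with sign restrictions.

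## 2. KKT conditions with finitely many lower-level solutions.

Fix a point $(\bar x,\bar y)$ of the feasible set $\mathcal F$ of the BLPP. Gradients written without arguments are taken at this point. As in [11], we assume that $\bigcup_{x\in U}Y(x)$ is bounded for some neighborhood $U$ of $\bar x$. Let $\Omega$ be any compact neighborhood of the closure of this union, and set

$$
\psi(x,y):=\max_{y'\in\Omega}\ \min\{f(x,y)-f(x,y'),\,-g_1(x,y'),\dots,-g_p(x,y')\}.
$$

This function is locally Lipschitz, and $\psi(\bar x,\bar y)=0$.

For $\lambda=(\alpha,\gamma)\in R\times R^p$, let $\mathscr L(x,y,\lambda):=\alpha f(x,y)+\sum_i\gamma_ig_i(x,y)$. For $y\in S(\bar x)$, define the polyhedral cone of Fritz John multipliers and the associated vectors by

$$
M(y):=\{\lambda\ge0:\ \nabla_y\mathscr L(\bar x,y,\lambda)=0,\ \gamma_ig_i(\bar x,y)=0\ \ \forall i\},
$$

$$
w(y,\lambda):=\alpha\nabla f-(\nabla_x\mathscr L(\bar x,y,\lambda),0).
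$$

Let $P$ be the convex cone generated by the gradients of the $g_i$ and $G_k$ active at $(\bar x,\bar y)$, and let $P^\circ$ be its polar. With $\psi^\circ$ denoting Clarke's directional derivative [3], the two linearization cones of [11] are

$$
L:=\{v\in P^\circ:\ \psi^\circ((\bar x,\bar y);v)\le0\},
$$

$$
L':=\{v\in P^\circ:\ w(y,\lambda)^\top v\le0\ \ \forall y\in S(\bar x),\ \lambda\in M(y)\}.
$$

The *nonsmooth* Abadie, Kuhn-Tucker and Zangwill CQs require $L$ to lie in, respectively, the contingent cone, the cone of attainable directions, and the closure of the cone of feasible directions of $\mathcal F$. The *extended* CQs require the same of $L'$. Among these six, the nonsmooth Zangwill CQ is the strongest and the extended Abadie CQ is the weakest [11, Theorem 3.1].

**Definition 2.1.** Let $C_0:=P+\{w(\bar y,\lambda):\lambda\in M(\bar y)\}$, and

$$
C_r:=C_0+\Big\{\sum_{j=1}^r w(y^j,\lambda^j):\ y^j\in S(\bar x),\ \lambda^j\in M(y^j)\Big\},\qquad C_\infty:=\bigcup_{r\ge0}C_r .
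$$

The *number of additional solutions* is $\nu:=\inf\{r:-\nabla F\in C_r\}$, with $\inf\varnothing=\infty$.

In this notation, [11, Theorem 3.1] says that a local solution satisfying the extended Abadie CQ obeys

$$
-\nabla F\in\operatorname{cl}C_\infty. \tag{1}
$$

The closure can be dropped exactly when $\nu<\infty$. The conclusion of [11, Theorem 4.1] is $\nu=0$.

For $\lambda\in M(\bar y)$, stationarity in $y$ gives

$$
w(\bar y,\lambda)=-\sum_i\gamma_i\nabla g_i,\qquad\text{and hence}\qquad \pm w(\bar y,\lambda)\in C_0. \tag{2}
$$

When the lower level is convex, we put

$$
K:=\{\theta(y-\bar y):\theta\ge0,\ y\in S(\bar x)\},\qquad H:=K\cap(-K).
$$

The subspace $H$ is the direction space of the smallest face of $S(\bar x)$ containing $\bar y$, so $c=\dim K-\dim H$.

**Lemma 2.1.** *Let the lower level be convex. Then $M(y)$ is the same cone $M$ for all $y\in S(\bar x)$. There are linear maps $B_\lambda:\operatorname{span}K\to R^n$, additive and positively homogeneous in $\lambda\in M$, such that*

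$$
w(y,\lambda)=w(\bar y,\lambda)-(B_\lambda(y-\bar y),0)\qquad\forall y\in S(\bar x). \tag{3}
$$

*Consequently,*

$$
C_r=C_0-\mathcal R_r\times\{0\},\qquad \mathcal R_r:=\Big\{\sum_{j=1}^rB_{\lambda^j}d_j:\ \lambda^j\in M,\ d_j\in K\Big\}. \tag{4}
$$

*Proof.* Let $y'\in S(\bar x)$ and $\lambda\in M(y')$. The convex function $\mathscr L(\bar x,\cdot,\lambda)$ attains its minimum $\alpha V(\bar x)$ at $y'$. At any $y\in S(\bar x)$ its value is at most $\alpha V(\bar x)$. Hence $y$ is also a minimizer, complementarity holds at $y$, and $\lambda\in M(y)$.

For $u\in R^n$ and small $\varepsilon>0$, the function

$$
y\mapsto[\mathscr L(\bar x+\varepsilon u,y,\lambda)-\alpha V(\bar x)]/\varepsilon
$$

is convex. Its limit on $S(\bar x)$, namely $u^\top\nabla_x\mathscr L(\bar x,y,\lambda)$, is therefore convex there. Replacing $u$ by $-u$ shows that it is affine. This gives (3), and (4) follows from (2) and (3). □

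**Proposition 2.1.** (i) *$C_\infty=C_{n+1}$.*

(ii) *If the lower level is convex, or if $M(\bar y)$ contains a multiplier with $\alpha>0$, then $C_\infty=C_n$.*

(iii) *If the lower level is convex, and either $c\le1$ or $S(\bar x)$ is polyhedral, then $C_\infty$ is closed.*

*Proof.* All vectors $w(y,\lambda)$ lie in the span of $\nabla f$ and $R^n\times\{0\}$, so Carathéodory's theorem for cones gives (i).

In the convex case, (ii) follows in the same way from (4). If $\bar\lambda=(1,\bar\gamma)\in M(\bar y)$, apply Carathéodory's theorem to the vectors $w(y,\lambda)-\alpha w(\bar y,\bar\lambda)\in R^n\times\{0\}$ and use (2).

If $c\le1$, then $K$ is a subspace or a subspace plus a ray. Thus $K$ is finitely generated in both cases of (iii). So are $M$ and $C_0$, and hence so is $C_\infty$, by (4). □

Under the calmness hypothesis of [11, Proposition 2.3], convexity gives much more.

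**Proposition 2.2.** *Let the lower level be convex. Suppose that the problem of minimizing $F$ subject to $\psi\le0$, $g\le0$, $G\le0$ is calm at $(\bar x,\bar y)$ in the sense of* [3, Definition 6.4.1]. *Then $\nu\le1$.*

*Proof.* Calmness gives $\mu>0$ such that $(\bar x,\bar y)$ locally minimizes

$$
F+\mu\max\{0,\psi,g_1,\dots,g_p,G_1,\dots,G_q\}.
$$

By the Fritz John theorem we can fix $\lambda\in M$ with $\|\lambda\|_1=1$. The set $W_\lambda:=\{w(y,\lambda):y\in S(\bar x)\}$ is compact, and it is convex by (3).

Let $y'$ attain the maximum defining $\psi(x,y)$. A minimum is at most a weighted average, and $\mathscr L(\bar x,y',\lambda)\ge\alpha f(\bar x,\bar y)$. Therefore

$$
\psi(x,y)\le\alpha f(x,y)-\mathscr L(x,y',\lambda)\le\alpha[f(x,y)-f(\bar x,\bar y)]-[\mathscr L(x,y',\lambda)-\mathscr L(\bar x,y',\lambda)].
$$

As $(x,y)\to(\bar x,\bar y)$ we have $\psi(x,y)\to0$, so every cluster point of $y'$ lies in $S(\bar x)$. It follows that

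$$
\limsup_{\varepsilon\downarrow0}\ \psi((\bar x,\bar y)+\varepsilon v)/\varepsilon\le\max_{a\in W_\lambda}a^\top v .
$$

Let $Q$ be the convex hull of $W_\lambda$, the origin and the active constraint gradients. Then $\nabla F^\top v+\mu\max_{a\in Q}a^\top v\ge0$ for all $v$, so $-\nabla F\in\mu Q$. Because $W_\lambda$ is convex, $\mu Q\subseteq C_1$. □

This bound is attained. Take $F=x$, $f=xy$, the constraints $-1\le y\le1$, and $(\bar x,\bar y)=(0,0)$. The choice $y'=-\operatorname{sign}(x)/2$ shows that $\psi\ge|x|/4$ near the origin, so the problem is calm. However, $C_0=\{0\}$ and $\nabla F\ne0$.

## 3. Upper bounds of order $\sqrt n$.

In this section the lower level is convex. By (4), our task is to shorten sums $\sum_jB_{\lambda^j}d_j$. We use the following regrouping rule: if $d_j=\sum_{i=1}^l\theta_{ij}\hat d_i$ with $\theta_{ij}\ge0$ and $\hat d_i\in K$, then

$$
\sum_jB_{\lambda^j}d_j=\sum_{i=1}^lB_{\hat\lambda^i}\hat d_i,\qquad \hat\lambda^i:=\sum_j\theta_{ij}\lambda^j\in M. \tag{5}
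$$

Call a vector *mixed* if it has both a positive and a negative entry. Part (i) of the next lemma is the real case of the theorem of Quinlan [9] and de Seguins Pazzis [4], and induction through rank-one matrices is a familiar device in that subject. Part (ii) is the variant that the signs in (5) require.

**Lemma 3.1.** *Let $\mathcal D$ be a linear space of real $r\times r$ matrices.*

(i) *If no matrix in $\mathcal D$ fixes a nonzero vector, then $\dim\mathcal D\le r(r-1)/2$.*

(ii) *If no matrix in $\mathcal D$ fixes a mixed vector, then $\dim\mathcal D\le r(r-1)/2+1$.*

*Proof.* Both statements are clear for $r=1$. Let $r\ge2$, assume (i) for $r-1$, and suppose that no matrix in $\mathcal D$ fixes a mixed vector. For $a\in R^r$ with positive entries, put

$$
U_a:=\{u:\ ua^\top\in\mathcal D\}.
$$

Note that every nonzero vector in $a^\perp$ is mixed.

We claim that $U_a\cap a^\perp=\{0\}$ for some positive $a$. Suppose not. Choose positive vectors $a_1,\dots,a_{2r}$, any $r$ of which are linearly independent, and choose nonzero $u_i\in U_{a_i}\cap a_i^\perp$. Each $u_i$ is orthogonal to at most $r-2$ of the $a_j$ with $j\ne i$. There are $r(2r-1)>2r(r-2)$ unordered pairs of indices, so some pair satisfies $a_j^\top u_i\ne0$ and $a_i^\top u_j\ne0$. For small $\varepsilon>0$, the vector $v=u_i+\varepsilon u_j$ is mixed. It is fixed by

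$$
\frac{u_ia_i^\top}{a_i^\top v}+\varepsilon\,\frac{u_ja_j^\top}{a_j^\top v}\in\mathcal D,
$$

a contradiction.

Take $a$ as in the claim, so that $\dim U_a\le1$. The matrices of $\mathcal D$ that map $a^\perp$ into itself form a subspace of codimension at most $r-1$. Restrict them to $a^\perp$. The kernel of this restriction is $\{ua^\top:u\in U_a\}$, and no operator in its image fixes a nonzero vector. By induction,

$$
\dim\mathcal D\le(r-1)+\frac{(r-1)(r-2)}2+\dim U_a=\frac{r(r-1)}2+\dim U_a .
$$

This proves (ii). Any nonzero $u\in U_a$ is fixed by $ua^\top/(a^\top u)\in\mathcal D$. Hence $U_a=\{0\}$ under the hypothesis of (i), which completes the induction. □

Let $E$ be the set of finite sums of terms $B_\lambda d$ with $\lambda\in M$ and $d\in H$. Because $H$ is a subspace, so is $E$. Put $n_E:=\dim E$.

**Lemma 3.2.** *Every $b\in E$ is a sum of at most $\tau(n_E+1)$ terms $B_\lambda d$ with $\lambda\in M$ and $d\in H$.*

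*Proof.* Let $b=\sum_{j=1}^rB_{\lambda^j}d_j$ be a shortest such sum, and suppose that $r(r+1)/2>n_E+1$. Then $r\ge2$. Define a linear map from the $r\times r$ matrices into $E$ by

$$
\Phi(T):=\sum_jB_{\lambda^j}\Big(\sum_iT_{ij}d_i\Big). \tag{6}
$$

Its kernel has dimension at least $r^2-n_E>r(r-1)/2+1$. By Lemma 3.1(ii), there are $T\in\ker\Phi$ and a mixed $v$ with $Tv=v$. The vectors

$$
d_j':=d_j-\sum_iT_{ij}d_i \tag{7}
$$

lie in $H$ and satisfy $\sum_jB_{\lambda^j}d'_j=b$ and $\sum_jv_jd'_j=0$.

Let $Q$ be their span. If $\dim Q\le r-2$, then $Q$ is generated as a cone by at most $r-1$ vectors.

If $\dim Q=r-1$, every linear dependence among the $d'_j$ is a multiple of $v$, so there is no nontrivial nonnegative dependence. By Gordan's theorem, some linear functional on $Q$ is positive on all $d_j'$. Positive multiples of these vectors then lie in an affine hyperplane of $Q$, and hence in a simplex with $r-1$ vertices.

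In both cases (5) gives a shorter sum, a contradiction. □

For $n\ge1$, and with $n\ge c$ in the middle case, define

$$
N(n,c):=\begin{cases}\tau(n+1),&c=0,\\ c+\tau(n-c),&c=1,2,\\ n,&c\ge3.\end{cases}
$$

**Theorem 3.1.** *Let the lower level be convex, with $n\ge c$ if $c\in\{1,2\}$. Then $C_\infty=C_{N(n,c)}$, so that $\nu\le N(n,c)$ whenever $\nu$ is finite. It is finite if $(\bar x,\bar y)$ is a local solution satisfying the extended Abadie CQ and either $c\le1$ or $S(\bar x)$ is polyhedral.*

*Proof.* The last statement follows from (1) and Proposition 2.1(iii). The cases $c=0$ and $c\ge3$ follow from (4), Lemma 3.2 and Proposition 2.1(ii). Let $c\in\{1,2\}$ and $b\in\bigcup_r\mathcal R_r$. We show that $b\in\mathcal R_{N(n,c)}$.

Choose a representation

$$
b\in\sum_{i=1}^la_i+E,\qquad a_i=B_{\hat\lambda^i}\hat d_i,\quad \hat\lambda^i\in M,\quad \hat d_i\in K,
$$

with $l$ minimal. The cone $K/H$ has dimension $c\le2$ and contains no line. Any finite subset of it therefore lies in the cone generated by at most $c$ of its elements, and (5) gives $l\le c$.

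By minimality and Carathéodory's theorem, the $a_i$ are linearly independent modulo $E$. Thus $l\le n-n_E$. The $\hat d_i$ are also linearly independent modulo $H$. Indeed, none lies in $H$, and two dependent ones would be positive multiples of each other modulo $H$, so their terms could be merged.

Two consecutive positive integers cannot both be triangular. Hence

$$
\tau(n+1)\le1+\tau(n-1)\le c+\tau(n-c).
$$

The case $l=0$ is thus settled by Lemma 3.2. For $l\ge1$ it suffices to represent $b$ with $l+\tau(n-l)$ terms. If $l<n-n_E$, Lemma 3.2 does this, because $\tau(n_E+1)\le\tau(n-l)$.

It remains to treat $l=n-n_E\ge1$. Let

$$
K^+:=H+\Big\{\sum_{i=1}^l\kappa_i\hat d_i:\ \kappa_i>0\Big\}\subseteq K.
$$

The finite sums of terms $B_\lambda d$ with $d\in K^+$ form a convex cone. Its closure contains $E+\operatorname{cone}\{a_1,\dots,a_l\}$, which has $b$ as an interior point in $R^n$. A convex set and its closure have the same interior, so $b$ is such a sum. Take a shortest one, $b=\sum_{j=1}^rB_{\lambda^j}d_j$, and suppose that $r-l>\tau(n_E)$.

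Choose an $(r-l)$-dimensional subspace $X$ of $\{v\in R^r:\sum_jv_jd_j\in H\}$. Regard the operators on $X$ as $r\times r$ matrices vanishing on $X^\perp$. The columns of such matrices lie in $X$, so (6) maps them into $E$. The kernel has dimension at least

$$
(r-l)^2-n_E>(r-l)(r-l-1)/2 .
$$

By Lemma 3.1(i), some $T$ in the kernel fixes a nonzero vector. The vectors (7) are then linearly dependent, lie in $d_j+H\subseteq K^+$, and still represent $b$.

Let $Q$ be their span, and let $Q_1$ be its affine section $\sum_i\kappa_i=1$. Then $\dim Q_1\le r-2$. The set $K^+\cap Q_1$ is either all of $Q_1$ or the open slab $0<\kappa_1<1$. A finite subset of an open slab lies in a simplex contained in the slab: put the apex close to one bounding hyperplane and a sufficiently large base close to the other. So in either case the $d'_j$ lie in a cone generated by at most $r-1$ elements of $K^+$. By (5), this contradicts the minimality of $r$. Therefore $r\le l+\tau(n_E)=l+\tau(n-l)$. □

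## 4. BLPPs where $f(x,y)-V(x)$ is linear.

We now show that the preceding bounds are attained. In every example $V\equiv0$ and $f$ is a coordinate of $y$. It is known that nonunique multipliers can produce nonzero Lagrangian gradients for a constant value function; see, e.g., Bolte et al. [2, Example 2.7]. The first construction makes such gradients visible to $\psi$.

Let $Z\subset R^s$ be a polytope with nonempty interior and $0\in Z$, described by nonconstant affine inequalities. Let $U_1,\dots,U_J$ be nonzero subspaces of $R^s$ such that

$$
\text{for every nonzero }u\in U_1\cup\dots\cup U_J\text{ there is }z\in Z\text{ with }u^\top z<0. \tag{8}
$$

Let $\Pi_j$ be the orthogonal projection onto $U_j$. We identify $U_1\times\dots\times U_J$ isometrically with $R^n$, write $x=(x^1,\dots,x^J)$, and fix a nonzero $b=(b^1,\dots,b^J)$ in this space. The lower-level problem, in the variable $y=(z,\omega,t)\in R^{s+2}$, is

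$$
\begin{aligned}
\min\ \ &t\\
\text{s.t.}\ \ &-t\le0,\qquad \|x\|^2\omega-t\le0,\\
&2\big((x^j)^\top z-t\big)\le0,\quad j=1,\dots,J,\\
&z\in Z,\qquad -1\le\omega\le2,\qquad t\le1 .
\end{aligned} \tag{9}
$$

Put $\bar x=0$, $\bar y=(0,1,0)$ and

$$
F(x,y):=b^\top x+\|x\|^2+\|b\|^2\|y-\bar y\|^2 .
$$

There are no upper-level constraints.

**Proposition 4.1.** *For every $x$, problem* (9) *is a linear program satisfying Slater's condition, and $V(x)=0$. The point $(\bar x,\bar y)$ is the unique global solution of the BLPP, and the nonsmooth Zangwill CQ holds there for every admissible $\Omega$. Moreover, $\nu$ is finite, and there are $z^1,\dots,z^\nu\in Z$ such that*

$$
b^j\in\Pi_j\operatorname{cone}\{z^1,\dots,z^\nu\},\qquad j=1,\dots,J. \tag{10}
$$

*Proof.* The sets $Y(x)$ are uniformly bounded and contain $0$, so $V\equiv0$. For $z\in\operatorname{int}Z$ close to $0$, the point $(z,0,1/2)$ is a Slater point.

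If $(x,y)\in\mathcal F$ and $x\ne0$, then $\omega\le0$, and so $F\ge-\|b\|^2/4+\|b\|^2>0$. If $x=0$, then $F>0$ unless $y=\bar y$. This proves the claim about the global solution.

Let $v=(u,\dot z,\dot\omega,\dot t)\in L$. The function $\psi$ depends only on $(x,t)$, and

$$
\psi(x,y)\le\max_{t'}\min\{t-t',t'\}=t/2 .
$$

Comparing its values at $(\bar x,\bar y)-\varepsilon v$ and $(\bar x,\bar y)$ gives $0\ge\psi^\circ((\bar x,\bar y);v)\ge\dot t/2$. The active constraint $-t\le0$ then forces $\dot t=0$.

Suppose that $u\ne0$, say $u^1\ne0$. By (8), the set $\{z\in\operatorname{int}Z:(u^1)^\top z<0\}$ is open and nonempty. Choose $z$ in it outside all the subspaces $U_j^\perp$. We can then choose $\hat x$ with $\hat x^1=0$ and

$$
\delta:=-\max_j\,(\hat x^j+u^j)^\top z>0 .
$$

Put $y_\varepsilon:=(0,1,-4\varepsilon\delta)$. Because $\hat x^1=0$,

$$
\psi(\varepsilon\hat x,y_\varepsilon)\le\max_{t'}\min\{-4\varepsilon\delta-t',\,2t'\}=-\tfrac83\varepsilon\delta. \tag{11}
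$$

The point $y'=(z,0,-2\varepsilon\delta)$ lies in $\Omega$ for small $\varepsilon>0$, because $(z,0,0)\in Y(0)$. Use it as a test point for $\psi$ at $(\varepsilon\hat x,y_\varepsilon)+\varepsilon v$. The objective and the first two constraints each contribute $-2\varepsilon\delta$. The next $J$ constraints contribute at least $2(-2\varepsilon\delta+\varepsilon\delta)$, and the remaining ones contribute nonnegative numbers. Hence

$$
\psi((\varepsilon\hat x,y_\varepsilon)+\varepsilon v)\ge-2\varepsilon\delta. \tag{12}
$$

By (11) and (12), $\psi^\circ((\bar x,\bar y);v)\ge2\delta/3>0$, a contradiction.

Thus $v=(0,\dot z,\dot\omega,0)$, where $\dot z$ satisfies the linearized active constraints of $Z$. Since $S(0)=Z\times[-1,2]\times\{0\}$, the vector $v$ is a feasible direction of $\mathcal F$. The nonsmooth Zangwill CQ follows, and $\nu<\infty$ by (1) and Proposition 2.1(iii).

Finally, every element of $C_0$ has zero $x$-part. The $x$-part of $w(y,\lambda)$ is $-(2\gamma_j\Pi_jz)_{j=1}^J$, where $\gamma_j$ is the multiplier of the constraint containing $x^j$. Since $\nabla_xF=b$, the inclusion $-\nabla F\in C_\nu$ gives (10). □

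**Theorem 4.1.** *Let $n\ge1$ and $c\ge0$, with $n\ge c+3$ if $c\in\{1,2\}$. There is a BLPP with polynomial data, $n$ upper-level variables, and a global solution with face codimension $c$, such that:*

(i) *for every $x$ the lower level is a linear program satisfying Slater's condition, and the gap is linear;*

(ii) *the extended Zangwill CQ holds at the solution;*

(iii) *$\nu=N(n,c)$.*

*For $c=0$ and for $c\ge3$, the problem can be chosen to have no upper-level constraints and to satisfy the nonsmooth Zangwill CQ. For $c=3$ it can in addition be chosen with $m=5$.*

*Proof.* By Theorem 3.1, only the lower bound in (iii) needs proof.

*Case $c\ge3$.* Take a convex polygon $\Delta\subset R^2$ with at least $\max\{n,3\}$ vertices. By cutting off small corners, choose $n$ affine functions, each taking both signs on $\Delta$, such that no two are positive at the same point of $\Delta$. Write them as $a\mapsto q_j^\top(a,1)$ with $q_j\in R^3$.

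Apply Proposition 4.1 with

$$
Z=\operatorname{co}\big(\{0\}\cup(\Delta\times\{1\})\big),\qquad U_j=Rq_j,\qquad b^j=q_j .
$$

By (10), for each $j$ some $z^i$ satisfies $q_j^\top z^i>0$. No point of $Z$ does this for two indices $j$, so $\nu\ge n$. Here $m=5$ and $c=3$. For larger $c$, replace $Z$ by $Z\times[0,1]^{c-3}$ and extend the $q_j$ by zeros.

*Case $c=0$.* For $n=1$, take $Z=[-1,1]$, $U_1=R$ and $b=1$. Then (10) gives $\nu\ge1=\tau(2)$.

For $n\ge2$, put $r:=\tau(n+1)\ge2$, $s:=r-1$ and $Z:=[-1,1]^s$. With unit vectors $e_j\in R^s$, let

$$
U_j=\operatorname{span}\{e_1,\dots,e_j\},\ \ b^j=e_j\quad(j\le s),\qquad U_r=R^s,\ \ b^r=-e_s. \tag{13}
$$

These subspaces have total dimension $r(r+1)/2-1\le n$. Add blocks $U_j=Re_1$, $b^j=0$ until the total is $n$.

Let $Q$ be a convex cone with $b^j\in\Pi_jQ$ for $j\le r$. For each $j\le s$, it contains a vector whose first nonzero coordinate is the $j$th. So $Q$ spans $R^s$. It also contains both $e_s$ and $-e_s$. A cone that spans $R^s$ and contains a line needs at least $s+1$ generators. Hence (10) gives $\nu\ge r$.

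*Case $c\in\{1,2\}$.* Put $r:=\tau(n-c)\ge2$ and $s:=r-1$, and take $U_j,b^j$ from (13). Write $z=(\zeta,\kappa)\in Z:=[-1,1]^s\times[0,1]^c$. The space

$$
(U_1\times\dots\times U_r)\times R\times R^c
$$

has dimension $r(r+1)/2+c\le n$, and we regard it as a subspace of $R^n$. Let $\phi_1(\kappa)=\kappa_1$ if $c=1$, and let $\phi_1(\kappa)=-\phi_2(\kappa)=\kappa_1-\kappa_2$ if $c=2$. Define linear maps into this space by

$$
A_jz:=\Big((0,\dots,\Pi_j\zeta,\dots,0),\ \sum_i\kappa_i,\ 0\Big)\quad(j\le r),\qquad A_{r+i}z:=(0,0,\phi_i(\kappa)e_i)\quad(i\le c),
$$

where $\Pi_j\zeta$ occupies the $j$th block and $e_i\in R^c$. Put $b:=((b^1,\dots,b^r),0,(1,\dots,1))$. Then

$$
b=\sum_{j\le r}A_j(b^j,0)+\sum_{i\le c}A_{r+i}(0,e_i). \tag{14}
$$

Consider the lower-level problem

$$
\min_{z,t}\ t\quad\text{s.t.}\quad x^\top A_jz\le t\ \ (j\le r+c),\quad z\in Z,\quad0\le t\le1,
$$

with upper-level objective $b^\top x$ and upper-level constraints $z\le0$, $-z\le0$ and $-(b^\top x)^3\le0$. Property (i) holds as before. The origin is a global solution, and its face codimension is $c$.

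The vectors $w(y,\lambda)$ include $(-A_jz,0,1)$ for all $j$ and all $z\in Z$. Thus any $(u,\dot z,\dot t)\in L'$ has $\dot z=0$, $\dot t=0$ and $u^\top A_jz\ge0$ for all such $j,z$. By (14), $b^\top u\ge0$, so the direction is feasible. This proves (ii).

The $x$-part of $-\nabla F\in C_\nu$ reads

$$
b=\sum_{k=1}^\nu\sum_j\gamma^k_jA_jz^k,\qquad \gamma_j^k\ge0,\quad z^k=(\zeta^k,\kappa^k)\in Z.
$$

The middle component forces $\kappa^k=0$ whenever $\gamma^k_j>0$ for some $j\le r$. By the argument following (13), there are at least $r$ such points. The last component requires, for each $i\le c$, a point with $\phi_i(\kappa^k)>0$. These are $c$ further points, so $\nu\ge r+c$. □

Next we show that no finite number of solutions need suffice once $c\ge2$.

**Theorem 4.2.** *For every $c\ge2$ there is a BLPP with polynomial data, $n=3$, no upper-level constraints, a convex lower level satisfying Slater's condition for every $x$, and a linear gap, with the following property. At a global solution with face codimension $c$, the nonsmooth Zangwill CQ holds and $\nu=\infty$.*

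*Proof.* Let $x=(x_0,x_1,x_2)$, $y=(z_1,z_2,\omega,t)$ and $F=x_1+x_1^2+(\omega-1)^2$. The lower-level problem is

$$
\begin{aligned}
\min\ \ &t\\
\text{s.t.}\ \ &-t\le0,\qquad x_1^2\omega-t\le0,\qquad 2(x_0\omega+x_1z_1+x_2z_2-t)\le0,\\
&z_1^2\le z_2\le1,\qquad-1\le\omega\le2,\qquad t\le1.
\end{aligned}
$$

As in Proposition 4.1, $V\equiv0$, Slater's condition holds, and $\bar x=0$, $\bar y=(0,0,1,0)$ is a global solution. Here $\dim K=3$ and $\dim H=1$, so $c=2$.

Let $v=(u,\dot z,\dot\omega,\dot t)\in L$. As before, $\dot t=0$. The active constraints then give $u_0\le0$ and $\dot z_2\ge0$. If $u_1\ne0$, there is a point $z$ near $0$ with $z_2=z_1^2$ and

$$
\delta:=-(u_1z_1+u_2z_2)>0.
$$

Inequalities (11) and (12) then hold with $\hat x=0$, which contradicts $v\in L$. So $u_1=0$.

Every direction with $u_1=\dot t=0$, $u_0<0$ and $\dot z_2>0$ is a feasible direction of $\mathcal F$, and $v$ is a limit of such directions. Hence the nonsmooth Zangwill CQ holds.

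If $\nu$ were finite, the $(x_1,x_2)$-part of $-\nabla F\in C_\nu$ would express $(1,0)$ as a nonnegative combination of points with $z_2\ge z_1^2$. The second coordinate forces every point with positive weight to be $0$, which is impossible.

For $c>2$, append $c-2$ lower-level variables that range over $[0,1]$, appear nowhere else, and vanish at $\bar y$. □

Without convexity, the bound of Proposition 2.1(i) is attained.

**Proposition 4.2.** *For every $n\ge1$ there is a BLPP with polynomial data, $m=2$ and a linear gap, having a global solution at which the extended Zangwill CQ holds and $\nu=n+1$.*

*Proof.* Let $a_j=e_j\in R^n$ for $j\le n$, and let $a_{n+1}=-\sum_je_j$. Choose a polynomial map $a:R\to R^n$ with $a(0)=0$ and $a(j)=a_j$, and put

$$
\pi(z):=(2z-1)\prod_{j=1}^{n+1}(z-j)^2 .
$$

The lower-level problem is

$$
\min_{z,t}\ t\quad\text{s.t.}\quad-t^3\le0,\quad\pi(z)+a(z)^\top x-t\le0,\quad-1\le z\le n+2,\quad t\le1.
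$$

The upper level minimizes $-t$ subject to $-t\le0$. Since $y=0$ is always feasible, $V\equiv0$ and the origin is a global solution. Moreover,

$$
S(0)=\big([-1,\tfrac12]\cup\{1,\dots,n+1\}\big)\times\{0\}.
$$

At every point of $S(0)$, stationarity in $t$ says that $\alpha$ equals the multiplier of the second constraint. This multiplier vanishes for $z<1/2$ by complementarity, and for $z=1/2$ because $\pi'(1/2)\ne0$. At those points $w(y,\lambda)=0$. At $z=j$, the vectors $w(y,\lambda)$ fill the ray through $(-a_j,0,1)$.

The cone $P$ is the ray through $(0,0,-1)$. It follows that $L'=\{0\}\times R\times\{0\}$, which consists of feasible directions. The KKT condition becomes

$$
\sum_j\alpha_ja_j=0,\qquad \sum_j\alpha_j\ge1,\qquad \alpha_j\ge0.
$$

This system is solvable, and in every solution all $n+1$ weights are equal and positive. □

## 5. BLPPs where $f(x,y)-V(x)$ is concave.

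A linear gap is concave, so Theorems 4.1 and 4.2 have the following consequence.

**Corollary 5.1.** *Concavity of the gap, together with the nonsmooth Zangwill, Kuhn-Tucker or Abadie CQ, does not imply the conclusion $\nu=0$ of* [11, Theorem 4.1]. *It does not even imply $\nu<\infty$. Both failures occur with a convex lower level satisfying Slater's condition and with no upper-level constraints.*

The smallest instance of (9) can be checked by hand. Its lower level is

$$
\min\ t\quad\text{s.t.}\quad0\le t\le1,\quad x^2\omega-t\le0,\quad2(xz-t)\le0,\quad-1\le z\le1,\quad-1\le\omega\le2.
$$

Near $x=0$, $(z,\omega,t)=(0,1,0)$, every bilevel feasible point has $x=0$, so this point locally minimizes $F=x$. The gradients of $f$ and of all active constraints are parallel to the $t$-axis. No combination of them can cancel $\nabla F$.

The difficulty in [11] is that its Proposition 4.1 assumes concavity of $\psi$, whereas its Theorem 4.1 assumes concavity of the gap. The gap depends on the constraints only through the sets $Y(x)$. The function $\psi$ also records how these sets grow when the constraints are relaxed, and the factor $2$ in (9) exploits this.

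We turn to the other six CQs of [11, Theorem 4.1]. The extended Abadie, Kuhn-Tucker and Zangwill CQs *for the concave case* [11, Definition 4.2] use the polar of $C_0$ in place of $L'$. Because $C_0$ is polyhedral, they give $\nu=0$ by Farkas' lemma, as argued in [11].

The remaining three are the nonsmooth weak reverse convex CQ, the nonsmooth Arrow-Hurwicz-Uzawa CQ, and the extended Arrow-Hurwicz-Uzawa CQ for the concave case [11, Definitions 3.7, 3.6 and 4.3]. Write $h:=f-V$, and let $\partial^\circ h$ denote its Clarke generalized gradient. Each of these CQs supplies a vector $v_0\in P^\circ$ with two properties:

(a) every active constraint that is not pseudoconcave at $(\bar x,\bar y)$ has a strictly negative derivative along $v_0$;

(b) either $\xi^\top v_0\le0$ for all $\xi\in\partial^\circ h(\bar x,\bar y)$, or $w(\bar y,\lambda)^\top v_0\le0$ for all $\lambda\in M(\bar y)$.

Part (i) of the next theorem covers these three CQs. Part (ii) restores the three that fail, under an additional assumption.

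**Theorem 5.1.** *Let $(\bar x,\bar y)$ be a local solution of the BLPP, and let $h$ be finite and concave on a convex neighborhood of it. Then $\nu=0$ in each of the following cases.*

(i) *Some $v_0\in P^\circ$ satisfies* (a) *and* (b).

(ii) *The extended Abadie CQ holds, and for every $y\in S(\bar x)$ the cone $M(y)$ is a single ray generated by a multiplier with $\alpha>0$.*

*Proof.* Take $\xi=(\xi_x,\xi_y)\in\partial^\circ h(\bar x,\bar y)$. By concavity,

$$
h((\bar x,\bar y)+v)\le\xi^\top v\qquad\text{for small }v. \tag{15}
$$

Since $h(\bar x,\cdot)$ differs from $f(\bar x,\cdot)$ by a constant, $\xi_y=\nabla_yf$.

(i) Suppose that $\nabla g_i^\top v\le0$ for all active $i$. By (a), for each $\varepsilon>0$ the vector $v+\varepsilon v_0$ is a feasible direction for the system $g\le0$. We have $h\ge0$ on the solution set of this system, so (15) gives $\xi^\top(v+\varepsilon v_0)\ge0$. Hence $\xi^\top v\ge0$.

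By Farkas' lemma, $\xi=-\sum_i\gamma_i\nabla g_i$ for some $\gamma\ge0$ supported on the active indices. Thus $(1,\gamma)\in M(\bar y)$, and $\xi=w(\bar y,(1,\gamma))$ by (2). Either alternative in (b) now gives $\xi^\top v_0\le0$.

Let $v\in P^\circ$ with $\xi^\top v\le0$. By (a) and (15), $v+\varepsilon v_0$ is a feasible direction of $\mathcal F$ for every $\varepsilon>0$. Therefore $\nabla F^\top v\ge0$. Farkas' lemma yields $-\nabla F\in R_+\xi+P\subseteq C_0$.

(ii) By (15), $V(x)\ge f(x,\bar y)-\xi_x^\top(x-\bar x)$ near $\bar x$. Hence, for each $y\in S(\bar x)$, the point $(\bar x,y)$ is a local solution of

$$
\min_{x,y'}\ f(x,y')-f(x,\bar y)+\xi_x^\top(x-\bar x)\quad\text{s.t.}\quad g(x,y')\le0 .
$$

A nonzero Fritz John multiplier of this problem belongs to $M(y)$, so it can be scaled to $\lambda=(1,\gamma)$. Stationarity in $x$ gives $\nabla_x\mathscr L(\bar x,y,\lambda)=\nabla_xf-\xi_x$, that is, $w(y,\lambda)=\xi$. Since $\lambda$ generates $M(y)$, we obtain $C_\infty=C_0=R_+\xi+P$. This cone is closed, and (1) gives $\nu=0$. □

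The multiplier assumption in (ii) holds when the active lower-level constraints have linearly independent $y$-gradients at every point of $S(\bar x)$. By Corollary 5.1, it cannot be weakened to the Mangasarian-Fromovitz CQ, even when the lower level is a linear program in $y$.
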